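# From unconstrained to constrained annealing diffusions: critical depth and dimension-free isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the cost of imposing $m$ constraints on an annealing diffusion in terms of unconstrained problems only. The objective need not be convex or separable. The first result concerns low temperatures. For continuous data on a compact metric space, the critical depth of the constrained problem is at most $\rho_0+\dots+\rho_m$ and its duality gap is at most $\rho_0+\dots+\rho_{m-1}$, where $\rho_k$ is the largest rise of a Lagrangian needed to contract a $k$-sphere. The constraints may be nonlinear. The second result concerns a fixed temperature, linear equality constraints, and a potential on $\mathbb R^n$ with bounded Hessian. Suppose that the covariance criterion of stochastic localization bounds the unconstrained logarithmic Sobolev constant by $e^{\beta}$, in natural units. Then the Gibbs measure on every affine subspace of codimension $m$ satisfies a Cheeger inequality with constant $e^{(m+1)\beta/2}$ times an explicit prefactor, as well as Poincaré and logarithmic Sobolev inequalities. These constants involve neither $n$ nor the entries of the constraints. The factor $m+1$ is optimal in both results. Both proofs use degree theory in the space of Lagrange multipliers.

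**Keywords** Stochastic global optimization · Simulated annealing · Projected diffusion · Duality gap · Cheeger inequality · Brouwer degree

## 1 Introduction

Diffusions are among the few general methods of global optimization that come with a convergence proof, and most problems to which they are applied have constraints. The model problem of this paper is

$$\min_x\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in K, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $K$ is a polytope or $\mathbb R^n$. We write $\mathcal F$ for the feasible set. Without constraints one follows

$$dX(t)=-\nabla f(X(t))\,dt+\sqrt{2T(t)}\,dB(t),\qquad T(t)=\frac{c}{\log(2+t)}. \tag{1.2}$$

Under compactness or growth conditions, this process finds the global minima when $c$ is large [9, 14]. It suffices that $c$ exceed the *critical depth*, the largest climb needed to reach a given global minimum [15]. At a fixed temperature, the speed of the process is governed by the Poincaré and logarithmic Sobolev constants of the Gibbs measure.

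Parpas, Rustem and Pistikopoulos [26] adapted (1.2) to (1.1) by projecting the dynamics and adding a logarithmic barrier. They argued that the logarithmic schedule still works, with an unspecified $c$. They compared this with gradient projection, which inherits its rate from steepest descent [21], and they reported gradient counts that hardly grew with $n$. Their Fokker–Planck argument rests on a Poincaré constant on $\mathcal F$, whose dependence on $T$, $n$ and $A$ is not estimated.

This leaves a basic question: what does the constrained diffusion inherit from the unconstrained one? Strong convexity is inherited, since it survives restriction to a subspace. For nonconvex $f$, a single constraint can block the only low route around a hill. The constrained problem can then have positive depth although every Lagrangian has depth zero (Example 5.3).

The answers known to us use special structure. For separable objectives, the Shapley–Folkman lemma bounds the duality gap by about $m$ times the nonconvexity of one term [1, 12, 28]. For the single constraint $\sum x_i=b$, functional inequalities uniform in $n$ were proved for separable potentials by Landim, Panizo and Yau [19], Caputo [7], and Menz and Otto [23]. Weak interactions are treated in [3, 22] and one-dimensional chains in [18]. For unconstrained measures there is a general criterion, in terms of the covariances of Gaussian tilts [4, 8]. Applied directly on $\mathcal F$, it requires the covariances of the *conditioned* measures, which are usually much harder to estimate.

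The contribution of this paper is two transfer theorems whose hypotheses concern only unconstrained problems. Section 2 sets up the projected diffusion. In Sect. 3 we attach to the Lagrangians a sequence of higher depths $\rho_0,\rho_1,\dots$, of which $\rho_0$ is the usual one. For continuous data on a compact metric space, and $m$ possibly nonlinear constraints, we prove

$$\text{duality gap}\le\rho_0+\dots+\rho_{m-1},\qquad \text{constrained critical depth}\le\rho_0+\dots+\rho_m . \tag{1.3}$$

In Sect. 4 we take $K=\mathbb R^n$ and assume that $V=f/T$ has Hessian bounded by $L$. Let $\beta$ be the exponent in the covariance criterion for the unconstrained measure, and let $\chi/L$ bound the covariances that enter it (see (4.1)). We prove that the Gibbs measure on $\mathcal F$ satisfies a Cheeger inequality with constant

$$L^{-1/2}\,\chi^{m/2}\,\big(12\,e^{\beta/2}\big)^{m+1}, \tag{1.4}$$

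for all $n$, $A$ and $b$. Poincaré and logarithmic Sobolev inequalities follow. Section 5 shows that (1.3) and the exponent in (1.4) are sharp. It also treats two nonseparable classes: banded objectives, and a double-well ferromagnet on any graph, throughout its regime of bounded susceptibility.

The two proofs share an idea. We solve the unconstrained problem continuously in the multiplier, and then use degree theory to find multipliers at which the solution is feasible. At positive temperature the solution is a random sample, and the signed number of feasible samples in a set is an integer. The isoperimetric inequality comes from this integrality.

Several ingredients are borrowed. Zero duality gap under connectedness or contractibility assumptions is the subject of topological minimax theory [10, 17]. Extension over skeleta is classical [24], and bounds that lose a factor of the dimension of a parameter space also occur in symplectic topology [29]. Tuning a parameter until a sample meets a constraint is a device of conditional Monte Carlo [20]. We also use the heat flow transport of Kim and Milman [16, 25] and Eldan's stochastic localization [13]. To our knowledge, the bounds (1.3) and (1.4) and the integrality argument are new.

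## 2 Projected SDE

Let $f$ be twice continuously differentiable and put $P=I-A^T(AA^T)^{-1}A$. If $K$ is a polytope, we assume that $\mathcal F$ meets its interior and let $\phi$ be its logarithmic barrier. If $K=\mathbb R^n$, we put $\phi=0$. The diffusion of [26] is

$$dX(t)=-P\big[\nabla f(X(t))+\mu\nabla\phi(X(t))\big]dt+\sqrt{2T}\,P\,dB(t). \tag{2.1}$$

We take $\mu=T$, so that the barrier and the noise vanish together. The Gibbs measure on $\mathcal F$ is then $\Theta_T\propto e^{-f/T-\phi}dx$.

For constant $T$, by the solution of (2.1) we mean the reversible diffusion with Dirichlet form $T\int|\nabla\psi|^2d\Theta_T$. Gradients of functions on $\mathcal F$ are taken along $\mathcal F$. Let $C_P$ be the best constant in $\operatorname{Var}_{\Theta_T}\psi\le C_P\int|\nabla\psi|^2d\Theta_T$. The chi-square divergence $\Delta(t)$ of the law of $X(t)$ from $\Theta_T$ satisfies [2]

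$$\Delta(t)\le e^{-2Tt/C_P}\Delta(0). \tag{2.2}$$

For compact $\mathcal F$, the *critical depth* $c^*$ is the infimum of the numbers $r\ge0$ such that any two points $x,x'\in\mathcal F$ lie in a connected subset of

$$\{z\in\mathcal F: f(z)\le\max(f(x),f(x'))+r\}.$$

The next statement explains its role. The argument is the standard one of [15], and we include it because of the barrier.

**Proposition 2.1** *Let $K$ be a polytope and $c>c^*$. Run (2.1) with $T=T_k=c/\log(2+k)$ on $[k,k+1)$, from an initial law with square integrable density with respect to $\Theta_{T_0}$. Then $f(X(t))\to\min_{\mathcal F}f$ in probability.*

*Proof* Fix $\epsilon>0$. Below, $C$ denotes constants independent of $T$ and $k$. Cover $\mathcal F$ by finitely many relatively open convex sets $U_j$ on which $f$ oscillates by at most $\epsilon$, with a global minimizer in $U_0$. Put $\mathcal E=\int|\nabla\psi|^2d\Theta_T$, and let $\psi_j$ be the mean of $\psi$ on $U_j$. The log-concave measure $e^{-\phi}dx$ satisfies a Poincaré inequality on $U_j$. Hence

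$$\int_{U_j}(\psi-\psi_j)^2d\Theta_T\le Ce^{\epsilon/T}\mathcal E,\qquad(\psi_i-\psi_j)^2\,\Theta_T(U_i\cap U_j)\le Ce^{\epsilon/T}\mathcal E .$$

Choose $x_j\in U_j$ and join it to the minimizer by a connected subset of $\{f\le f(x_j)+c^*+\epsilon\}$. There is a chain of cells from $U_j$ to $U_0$ whose consecutive intersections meet this subset. Each such intersection has mass at least $C^{-1}e^{-(c^*+3\epsilon)/T}\Theta_T(U_j)$. Summing along the chains bounds $\int(\psi-\psi_0)^2d\Theta_T$ and gives $C_P\le Ce^{(c^*+4\epsilon)/T}$.

For small $\epsilon$ there is thus a $\nu<1$ with $T_k/C_P\ge k^{-\nu}$ for all large $k$. Also $d\Theta_{T_k}/d\Theta_{T_{k+1}}\le1+C/k$. Let $\Delta_k$ be the divergence from $\Theta_{T_k}$ at time $k$. By (2.2),

$$\Delta_{k+1}\le(1+C/k)\,e^{-2k^{-\nu}}\Delta_k+C/k .$$

Therefore $\Delta_k\to0$. The divergence does not increase within a period, and $\Theta_{T_k}$ concentrates near the global minima. □

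## 3 Constrained critical depth

The results of this section need neither linearity nor smoothness. Let $K$ be a compact metric space, and let $f:K\to\mathbb R$ and $g:K\to\mathbb R^m$ be continuous. Consider

$$f^*=\min_{x\in K} f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (j\le m_1),\qquad g_j(x)\le0\ \ (m_1<j\le m). \tag{3.1}$$

We assume that its feasible set $\mathcal F$ is not empty. The multipliers range over $\mathcal C=\mathbb R^{m_1}\times\mathbb R_+^{m-m_1}$. The Lagrangian and the dual value are

$$\mathcal L(x,\theta)=f(x)+\theta\cdot g(x),\qquad q^*=\sup_{\theta\in\mathcal C}\min_{x\in K}\mathcal L(x,\theta)\le f^*.$$

For a continuous $h:K\to\mathbb R$, define its *$k$th depth* $d_k(h)$ as the infimum of the numbers $r\ge0$ with the following property. Every continuous map $u$ from the $k$-sphere to $K$ has a continuous extension $\bar u$ to the $(k+1)$-ball such that

$$\max h\circ\bar u\le\max h\circ u+r .$$

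A $0$-sphere is a pair of points, so $d_0$ is the usual depth, defined by paths. The next one, $d_1$, measures the height of the hills that a loop can enclose. We put

$$\rho_k=\sup_{\theta\in\mathcal C}d_k\big(\mathcal L(\cdot,\theta)\big)\in[0,\infty].$$

The spheres and balls here range over all of $K$. Feasibility plays no part in the definition.

**Lemma 3.1** *Let $Q$ be a compact box of dimension $p$, let $\theta:Q\to\mathcal C$ be continuous, and let $c\ge q^*$ and $\epsilon>0$. Suppose that $\rho_0,\dots,\rho_{p-1}$ are finite. Then there is a continuous $u:Q\to K$ with*

$$\mathcal L(u(v),\theta(v))\le c+\rho_0+\dots+\rho_{p-1}+\epsilon\qquad\forall v\in Q .$$

*If $x,x'\in\mathcal F$ satisfy $f(x),f(x')\le c$, we may require $u=x$ on one facet of $Q$ and $u=x'$ on the opposite facet.*

*Proof* Let $\epsilon'=\epsilon/(3p)$. Since $g$ is bounded, we can triangulate $Q$ so finely that $\mathcal L(z,\theta(\cdot))$ varies by at most $\epsilon'$ on each simplex, for every $z\in K$. On the prescribed facets we have $\mathcal L\le c$, because $x$ and $x'$ are feasible. At every other vertex $v$, let $u(v)$ minimize $\mathcal L(\cdot,\theta(v))$. The minimum is at most $q^*\le c$.

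Suppose that $u$ is defined on the $k$-skeleton, with $\mathcal L(u(v),\theta(v))\le c+r_k$ there. Take a $(k+1)$-simplex that is not contained in a prescribed facet, and a point $v_0$ in it. On its boundary, $\mathcal L(u,\theta(v_0))\le c+r_k+\epsilon'$. By the definition of $\rho_k$, the map $u$ extends over the simplex with $\mathcal L(u,\theta(v_0))\le c+r_k+\rho_k+2\epsilon'$. We may therefore take $r_{k+1}=r_k+\rho_k+3\epsilon'$. Since $r_0=0$, the result follows after $p$ steps. □

Besides Brouwer's theorem we use its parametric form, due to Browder [6]. If $D\subset\mathbb R^m$ is compact and convex and $\Phi:[0,1]\times D\to D$ is continuous, then $\{(\lambda,\theta):\Phi(\lambda,\theta)=\theta\}$ has a connected component that meets both $\{0\}\times D$ and $\{1\}\times D$.

**Theorem 3.2** *For problem (3.1), with $K$ compact metric, $f$ and $g$ continuous, and $\mathcal F\neq\emptyset$,*

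$$f^*-q^*\le\rho_0+\dots+\rho_{m-1},\qquad c^*\le\rho_0+\dots+\rho_m .$$

*Proof* In each inequality we may assume that the right-hand side is finite. Let $\hat g(x)$ be the Euclidean projection of $g(x)$ onto $\mathcal C$. Then $\hat g\cdot g=|\hat g|^2$, and $\mathcal F=\{\hat g=0\}$. For an integer $j\ge1$, put $D=\mathcal C\cap[-R,R]^m$ with $R>j\max|g|$. We use the identity

$$\theta=j\,\hat g(z)\quad\Longrightarrow\quad\mathcal L(z,\theta)=f(z)+j|\hat g(z)|^2. \tag{3.2}$$

For the first inequality, apply Lemma 3.1 with $Q=D$, the identity map, $c=q^*$ and $\epsilon=1/j$. The map $\theta\mapsto j\hat g(u(\theta))$ sends $D$ into itself, so it has a fixed point. By (3.2), the corresponding point $z_j=u(\theta)$ satisfies

$$f(z_j)+j|\hat g(z_j)|^2\le q^*+\rho_0+\dots+\rho_{m-1}+1/j .$$

Any limit point of $(z_j)$ is feasible and gives the required bound.

For the second, let $x,x'\in\mathcal F$ and $c=\max(f(x),f(x'))$. Apply Lemma 3.1 with $Q=[0,1]\times D$, the projection onto $D$, and $\epsilon=1/j$, prescribing $u(0,\cdot)=x$ and $u(1,\cdot)=x'$. Browder's theorem gives a connected set of solutions of $\theta=j\hat g(u(\lambda,\theta))$ that meets $\lambda=0$ and $\lambda=1$. Its image under $u$ is connected and contains $x$ and $x'$. By (3.2), the image lies in

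$$\Omega_j=\{z\in K: f(z)+j|\hat g(z)|^2\le c+\rho_0+\dots+\rho_m+1/j\}.$$

The components of $x$ in the sets $\Omega_j$ form a decreasing sequence of compact connected sets, all containing $x'$. Their intersection is connected, and it lies in $\mathcal F\cap\{f\le c+\rho_0+\dots+\rho_m\}$. □

**Corollary 3.3** *For problem (1.1) on a polytope, the conclusion of Proposition 2.1 holds for every $c>\rho_0+\dots+\rho_m$.*

*Proof* Apply Theorem 3.2 with $g(x)=Ax-b$. □

Changing $b$ adds a constant to each Lagrangian. The same cooling constant therefore serves for all right-hand sides.

## 4 Convergence at a fixed temperature

The constant $C$ in the proof of Proposition 2.1 can grow very fast with $n$. We now prove a counterpart of Theorem 3.2 in which the dimension does not appear.

Throughout this section $K=\mathbb R^n$, $\mathcal F=\{Ax=b\}$, $V=f/T$ and $\Theta=\Theta_T$. For $s\ge0$ and $y\in\mathbb R^n$, consider the unconstrained probability measures

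$$\pi_{s,y}(dx)\propto\exp\{-V(x)+y\cdot x-s|x|^2/2\}\,dx .$$

These are the Gibbs measures of the Lagrangians and of the proximal subproblems of $f$. Let $a(s,y)$ be the mean of $\pi_{s,y}$ and $\Sigma(s,y)=\nabla_ya(s,y)$ its covariance. We make the following assumptions.

A1. $V\in C^2(\mathbb R^n)$ and $-LI\preceq\nabla^2V\preceq LI$ for some $L>0$.

A2. All the measures $\pi_{s,y}$ are normalizable, and $\alpha(s)=\sup_y\|\Sigma(s,y)\|$ is bounded on $[0,2L]$.

Here $\|\cdot\|$ is the operator norm. Define

$$\beta=\int_0^{2L}\alpha(s)\,ds,\qquad\chi=\max\Big\{1,\ L\sup_{s\le2L}\alpha(s)\Big\},\qquad M=12\sqrt\chi\,e^{\beta/2},\qquad H=12\,e^{\beta/2}M^m. \tag{4.1}$$

The known criterion [4, 8] states that the unconstrained measure $\pi_{0,0}$ satisfies $\operatorname{Ent}\psi^2\le2e^{\beta}L^{-1}\int|\nabla\psi|^2d\pi_{0,0}$. We show that the same data control $\Theta$.

Rescaling $x$ leaves the quantities in (4.1) unchanged, and row operations leave $\mathcal F$ unchanged. In the lemmas and proofs we therefore take $L=1$ and $AA^T=I$. We write $\ell=1+s$, which bounds the Hessian of $-\log\pi_{s,y}$ from above. The standard Gaussian density in any dimension is denoted by $\gamma$.

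The first lemma takes the place of Lemma 3.1. It samples all the unconstrained measures from the same noise.

**Lemma 4.1** *There are $C^1$ maps $S_s:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that $S_s(Z,y)$ has law $\pi_{s,y}$ when $Z$ is standard Gaussian, and*

$$\|\partial_zS_s\|\le\sqrt3\,e^{\beta/2},\qquad\|\partial_yS_s\|\le\frac{M}{2\ell}.$$

*The maps and these derivatives are jointly continuous in $(s,z,y)$.*

*Proof* The maps are given by the heat flow construction of [16]. The estimates are proved in the Appendix. □

We first relax the constraint to a quadratic penalty. For $0<\delta\le1/2$, let $\eta$ be the density of $N(0,\delta^2I_m)$, and define the probability measures

$$\Theta^\delta_{s,y}(dx)\propto\eta(Ax-b)\,\pi_{s,y}(dx).$$

For fixed $(s,y)$, and for $z\in\mathbb R^n$ and $\theta\in\mathbb R^m$, put

$$S(z,\theta)=S_s(z,y+A^T\theta),\qquad F(z,\theta)=\frac{AS(z,\theta)-b+\delta^2\theta}{\delta},\qquad\sigma^2=\frac1\ell+\delta^2 .$$

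Let $p$ be the density of $AX-b+\delta Z'$, where $X\sim\pi_{s,y}$ and $Z'$ is an independent standard Gaussian vector. Let $\Lambda(\theta)=\log\int e^{\theta\cdot w}p(w)\,dw$. The definitions of $\sigma$, $p$ and $\Lambda$ also make sense for $\delta=0$.

**Lemma 4.2** *(a) For $\delta\ge0$, the density $p$ is positive and continuous, and $p(0)\le(2\pi\sigma^2)^{-m/2}$.*

*(b) For $\delta>0$ and measurable $\psi\ge0$,*

$$\delta^{-m}\iint\psi(S)\,\gamma(F)\,\gamma(z)\,d\theta\,dz=\mathcal I\int\psi\,d\Theta^\delta_{s,y},\qquad\text{where}\quad \mathcal I=p(0)\int e^{-\Lambda(\theta)}d\theta\le\sigma^{-2m}. \tag{4.2}$$

*Proof* Let $\lambda=1/(\ell\sigma^2)$. For $\delta>0$, a translation of $x$ gives

$$p(w)=\int\pi_{s,y}(x+\lambda A^Tw)\,\eta\big((1-\lambda)w-Ax+b\big)\,dx .$$

The logarithm of the integrand has Hessian in $w$ at least $-[\ell\lambda^2+(1-\lambda)^2\delta^{-2}]I=-\sigma^{-2}I$. For $\delta=0$ the same holds in the formula $p(w)=\int_{\mathcal F}\pi_{s,y}(x+A^Tw)\,dx$. Integrals of log-convex functions are log-convex, so $p(w)e^{|w|^2/2\sigma^2}$ is log-convex. Being finite almost everywhere, it is finite and continuous.

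A supporting hyperplane at $0$ gives $p(w)\ge p(0)\exp\{v\cdot w-|w|^2/2\sigma^2\}$ for some vector $v$. Hence

$$e^{\Lambda(\theta)}\ge p(0)\,(2\pi\sigma^2)^{m/2}\exp\{\sigma^2|\theta+v|^2/2\}.$$

Taking $\theta=0$ proves (a). Integrating the reciprocal proves $\mathcal I\le\sigma^{-2m}$.

For fixed $\theta$, the law of $S(Z,\theta)$ has density $\exp\{\theta\cdot(Ax-b)+\delta^2|\theta|^2/2-\Lambda(\theta)\}$ with respect to $\pi_{s,y}$. On the other hand,

$$\delta^{-m}\gamma(F)=\eta(AS-b)\exp\{-\theta\cdot(AS-b)-\delta^2|\theta|^2/2\}.$$

The integral over $z$ in (4.2) is therefore $e^{-\Lambda(\theta)}\int\psi(x)\,\eta(Ax-b)\,\pi_{s,y}(dx)$. This proves the identity. □

For a bounded open set $E\subset\mathbb R^n$ with smooth boundary, let $\operatorname{Per}_{s,y}(E)$ be the surface integral over $\partial E$ of the density of $\Theta^\delta_{s,y}$. Define a signed measure $\Gamma_{s,y}$ on $\mathbb R^n$ by

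$$\int\psi\,d\Gamma_{s,y}=\iint\psi(S)\,\gamma(F)\,\gamma(z)\,\det\partial_\theta F\ d\theta\,dz. \tag{4.3}$$

The next lemma is the main step. It shows that a set of small perimeter has nearly integer $\Gamma$-measure.

**Lemma 4.3** *The measure $\Gamma_{s,y}$ has total mass $1$, and $|\Gamma_{s,y}|\le M^m\Theta^\delta_{s,y}$. For $E$ as above, $\Gamma_{s,y}(E)$ is continuous in $(s,y)$, and*

$$\operatorname{dist}\big(\Gamma_{s,y}(E),\mathbb Z\big)\le\tfrac12H\operatorname{Per}_{s,y}(E). \tag{4.4}$$

*Proof* The proof is in three parts. We write $\Gamma$ as the mean of a signed count, bound the gradient of that count, and then use its integrality.

*The count.* By Lemma 4.1, $S(z,\theta)$ is within $\sqrt3e^{\beta/2}(|z|+\sqrt n)$ of its Gaussian mean $a(s,y+A^T\theta)$. Since $\Sigma\succeq0$, we have $\theta\cdot Aa(s,y+A^T\theta)\ge\theta\cdot Aa(s,y)$. Consequently

$$\theta\cdot F(z,\theta)\ge\delta|\theta|^2-C(1+|z|)\,|\theta|, \tag{4.5}$$

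where $C$ may depend on $n$ and $\delta$ and is locally bounded in $(s,y)$. Thus $\mathbf F(z,\theta)=(z,F(z,\theta))$ is a proper $C^1$ map of $\mathbb R^{n+m}$, with Jacobian $\det\partial_\theta F$. Almost every $(z,\zeta)$ is a regular value. For such a point and for bounded measurable $\psi$, put

$$N_\psi(z,\zeta)=\sum_{\theta:\,F(z,\theta)=\zeta}\psi(S(z,\theta))\ \operatorname{sign}\det\partial_\theta F(z,\theta).$$

Let $\mathbb E$ denote the standard Gaussian expectation in $(z,\zeta)$. Lemma 4.1 gives $|\det\partial_\theta F|\le\delta^{-m}(M\sigma^2)^m$. By the area formula and (4.2),

$$\mathbb EN_\psi=\int\psi\,d\Gamma_{s,y},\qquad\mathbb E|N_\psi|\le(M\sigma^2)^m\,\mathcal I\int|\psi|\,d\Theta^\delta_{s,y}\le M^m\int|\psi|\,d\Theta^\delta_{s,y}. \tag{4.6}$$

By (4.5), $F(z,\cdot)-\zeta$ points outward on large spheres, so its Brouwer degree is $1$. Hence $N_1=1$, and the first sentence of the lemma follows.

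For continuity, take $\psi=1_E$ in (4.3) and a convergent sequence of parameters $(s,y)$. The integrands converge almost everywhere, because $S(Z,\theta)$ has a density and $\partial E$ is null. The determinants are bounded, and (4.5) supplies an integrable majorant for $\gamma(F)\gamma(z)$. Dominated convergence applies.

*The gradient.* Let $\psi\in C_c^1(\mathbb R^n)$, and let $\xi$ be a smooth compactly supported vector field on $\mathbb R^{n+m}$. The area formula and Piola's identity give

$$\int N_\psi\operatorname{div}\xi=\int\psi(S)\,(\operatorname{div}\xi)(\mathbf F)\det D\mathbf F=-\int\nabla(\psi\circ S)\cdot\operatorname{adj}(D\mathbf F)\,\xi(\mathbf F). \tag{4.7}$$

The second equality passes from smooth maps to $C^1$ maps by approximation, and properness excludes boundary terms. For a unit vector $e=(e_z,e_\zeta)$, the Schur complement formula gives

$$\nabla(\psi\circ S)\cdot\operatorname{adj}(D\mathbf F)\,e=\det\begin{pmatrix}\partial_\theta F&\partial_zF\,e_z-e_\zeta\\ \nabla\psi^T\partial_\theta S&\nabla\psi^T\partial_zS\,e_z\end{pmatrix}.$$

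This vanishes if $\nabla\psi(S)=0$. Otherwise multiply the first $m$ rows by $\delta$ and divide the last row by $|\nabla\psi(S)|$. By Lemma 4.1, each of the first $m$ columns then has norm at most $M/\ell+\delta^2\le M\sigma^2$. The last column has norm at most $2\sqrt3e^{\beta/2}+\delta\le4e^{\beta/2}$. By Hadamard's inequality, the original determinant is at most

$$4e^{\beta/2}\,\delta^{-m}(M\sigma^2)^m\,|\nabla\psi(S)|$$

in absolute value. Take the supremum of (4.7) over $|\xi|\le\gamma$ and use (4.2). We find that $N_\psi$ has locally bounded variation, and that

$$\int\gamma\,d|DN_\psi|\le4e^{\beta/2}M^m\int|\nabla\psi|\,d\Theta^\delta_{s,y}.$$

*Integrality.* The Gaussian inequality $\mathbb E|N-\mathbb EN|\le\sqrt{\pi/2}\int\gamma\,d|DN|$ holds for smooth functions [27], and by smoothing for integrable functions of locally bounded variation. Since $4\sqrt{\pi/2}<6$,

$$\mathbb E|N_\psi-\mathbb EN_\psi|\le\tfrac12H\int|\nabla\psi|\,d\Theta^\delta_{s,y}.$$

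Let $\psi$ run through mollifications of $1_E$. The upper limit of the integral on the right is at most $\operatorname{Per}_{s,y}(E)$. By (4.6), $N_\psi$ converges in mean to $N_{1_E}$. This function takes integer values, so it is always at least $\operatorname{dist}(\Gamma_{s,y}(E),\mathbb Z)$ away from its mean. This proves (4.4). □

The measure $\Gamma$ need not be close to $\Theta^\delta$, or even positive. To use it we deform the problem continuously until $E$ becomes either certain or impossible. On the way, $\Gamma(E)$ is forced through the value $1/2$ with sufficient probability.

**Theorem 4.4** *Assume A1 and A2. For every $A$ of rank $m$, every $b$, and every bounded Lipschitz function $\psi$ on $\mathcal F$,*

$$\inf_{c\in\mathbb R}\int|\psi-c|\,d\Theta\le\frac H{\sqrt L}\int|\nabla\psi|\,d\Theta,\qquad\operatorname{Var}_\Theta\psi\le\frac{4H^2}{L}\int|\nabla\psi|^2d\Theta,$$

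*where $H=\chi^{m/2}(12e^{\beta/2})^{m+1}$.*

*Proof* Fix $\delta$ and a set $E$ as in Lemma 4.3. Let $X^*$ have law $\Theta^\delta_{0,0}$, and let $Y_s=sX^*+W_s$, where $W$ is an independent Brownian motion. By Girsanov's formula, the conditional law of $X^*$ given $Y$ up to time $s$ is $\Theta^\delta_{s,Y_s}$. For every $x$, its density at $x$ is a constant multiple of a likelihood ratio, and so is a martingale. Hence $\operatorname{Per}_{s,Y_s}(E)$ is a nonnegative continuous martingale.

Since $Y_s/s\to X^*$, we have $\Theta^\delta_{s,Y_s}(E)\to1_E(X^*)$ almost surely. The first sentence of Lemma 4.3, applied to $E$ or to its complement, gives

$$\big|\Gamma_{s,Y_s}(E)-1_E(X^*)\big|\le M^m\big|\Theta^\delta_{s,Y_s}(E)-1_E(X^*)\big|\to0 .$$

Let $\tau$ be the first time at which the continuous process $\Gamma_{s,Y_s}(E)$ equals $1/2$. If $\Gamma_{0,0}(E)\le1/2$, then $\tau$ is finite whenever $X^*\in E$. Otherwise it is finite whenever $X^*\notin E$. At time $\tau$ the perimeter is at least $1/H$, by (4.4). Optional stopping and Fatou's lemma give

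$$\operatorname{Per}_{0,0}(E)\ge\frac{\mathbb P(\tau<\infty)}H\ge\frac1H\min\big\{\Theta^\delta_{0,0}(E),\,1-\Theta^\delta_{0,0}(E)\big\}.$$

By Sard's theorem and the coarea formula, the first inequality of the theorem holds for $\Theta^\delta_{0,0}$ and all $\psi\in C_c^\infty(\mathbb R^n)$.

By Lemma 4.2(a), the density of $AX-b$ is positive and continuous at $0$. It follows that $\Theta$ is well defined and that $\Theta^\delta_{0,0}\to\Theta$ weakly as $\delta\to0$. Given $\psi\in C_c^\infty(\mathcal F)$, extend it to an element of $C_c^\infty(\mathbb R^n)$ that is constant in the normal directions near $\mathcal F$, and let $\delta\to0$. Bounded Lipschitz functions follow by approximation. The second inequality follows from the first by Cheeger's inequality [2]. □

The Poincaré inequality can be strengthened at the cost of a further factor that is independent of $n$.

**Proposition 4.5** *Under A1 and A2, for the same $A$, $b$ and $\psi$,*

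$$\operatorname{Ent}_\Theta\psi^2\le10\,(1+m\log M)\,e^{2\beta}\,\frac{H^2}L\int|\nabla\psi|^2d\Theta .$$

*Proof* Let $\Theta_{s,y}$ be $\pi_{s,y}$ conditioned on $\mathcal F$, and let $p_y$ be the density at $0$ of $AX-b$ under $\pi_{s,y}$. Lemma 4.2(a) gives $p_y\le(\ell/2\pi)^{m/2}$ for all $y$.

Adding $A^T\theta$ to $y$ does not change $\Theta_{s,y}$. Since $\Sigma\succeq I/\ell$ by the Cramér–Rao inequality, we can use this freedom to arrange that $Aa(s,y)=b$. Then $\Lambda(\theta)\ge|\theta|^2/2\ell$. Taking $\psi=1$ in (4.6) gives $1\le(M\sigma^2)^mp(0)(2\pi\ell)^{m/2}$. Letting $\delta\to0$, we obtain $p_y\ge M^{-m}(\ell/2\pi)^{m/2}$. With $a=a(s,y)$ and $D=m\log M$, it follows that

$$\int e^{v\cdot(x-a)}d\Theta_{s,y}=\frac{p_{y+v}}{p_y}\int e^{v\cdot(x-a)}d\pi_{s,y}\le\exp\{D+\alpha(s)|v|^2/2\}\qquad\forall v\in\mathbb R^n.$$

Consider a probability measure with relative entropy $\mathcal H$ with respect to $\Theta_{s,y}$. By the variational formula for entropy, its mean is within $\sqrt{2\alpha(s)(\mathcal H+D)}$ of $a$. This applies also to $\Theta_{s,y}$ itself. The difference $d$ of the two means therefore satisfies

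$$|d|^2\le4\alpha(s)(\mathcal H+2D). \tag{4.8}$$

We now follow the entropy argument of [8]. Run the process $Y$ with $X^*\sim\Theta$, and write $\Theta_s=\Theta_{s,Y_s}$. Normalize $\int\psi^2d\Theta=1$, and let $h(s)$ be the expectation of $\operatorname{Ent}_{\Theta_s}\psi^2$. The martingale $R_s=\int\psi^2d\Theta_s$ has quadratic variation $R_s^2|d_s|^2ds$, where $d_s$ is the difference of the means of $\psi^2\Theta_s/R_s$ and $\Theta_s$. Itô's formula for $R_s\log R_s$ and (4.8) give

$$h'(s)=-\tfrac12\,\mathbb E\big[R_s|d_s|^2\big]\ge-2\alpha(s)\,\big(h(s)+2D\big).$$

At $s=2$ the potential has Hessian at least $I$. The Bakry–Émery criterion [2] thus gives $h(2)\le2\int|\nabla\psi|^2d\Theta$. Integrating, and removing the normalization, we get

$$\operatorname{Ent}_\Theta\psi^2\le2e^{2\beta}\Big(\int|\nabla\psi|^2d\Theta+D\int\psi^2d\Theta\Big).$$

Apply this to $\psi_0=\psi-\int\psi\,d\Theta$. Rothaus's inequality [2], $\operatorname{Ent}\psi^2\le\operatorname{Ent}\psi_0^2+2\operatorname{Var}\psi$, and Theorem 4.4 complete the proof. □

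We can now return to the diffusion. Suppose that $\|\nabla^2f\|\le L_f$ and that A2 holds with $L=L_f/T$. Then (2.2) becomes

$$\Delta(t)\le\exp\{-L_f\,t/2H^2\}\,\Delta(0).$$

If the unconstrained covariances are bounded by a number $R^2$ independent of $n$ and of $T\le1$, then $\beta\le2L_fR^2/T$ and $\chi\le1+L_fR^2/T$. The relaxation time of the projected diffusion is then at most $L_f^{-1}\exp\{C(m+1)(1+L_fR^2/T)\}$, with $C$ an absolute constant.

## 5 Examples

We first compute the higher depths for a class of nonseparable problems. Let $K=\prod_{i=1}^nK_i$, where each $K_i$ is a compact convex set of any finite dimension. Let the data be continuous and of the form

$$f(x)=\sum_if_i(x_i)+\sum_eh_e(x),\qquad g(x)=\sum_ig^i(x_i).$$

Each $h_e$ depends only on the blocks whose indices lie in an interval $I_e$. The equality components of each $g^i$ are affine, and its inequality components are convex. Let $\rho$ be the largest amount by which any $f_i$ exceeds one of its chords, and put

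$$\omega=\max_i\sum_{e:\,i\in I_e}(\max h_e-\min h_e).$$

**Proposition 5.1** *For this class, $\rho_k\le\rho+2\omega$ for all $k$. Hence, if the problem is feasible,*

$$f^*-q^*\le m(\rho+2\omega),\qquad c^*\le(m+1)(\rho+2\omega).$$

*Proof* Fix $\theta\in\mathcal C$ and a minimizer $x^*$ of $\mathcal L=\mathcal L(\cdot,\theta)$. Contract $K$ to $x^*$ by moving the blocks along segments, one at a time and in order. It suffices to show that $\mathcal L$ never exceeds $\mathcal L(x)+\rho+2\omega$ along the path that starts at $x$.

For the move of block $i$, write

$$\mathcal L(z)=l(z_{<i})+k(z_i)+r(z_{>i})+o(z).$$

Here $k=f_i+\theta\cdot g^i$, and $o$ collects the terms $h_e$ with $i\in I_e$, shifted to take values in $[0,\omega]$. Comparing $x^*$ with $(x_{<i},x^*_{\ge i})$ and with $(x_{\le i},x^*_{>i})$ gives

$$l(x^*_{<i})+\max\{k(x_i),k(x_i^*)\}\le l(x_{<i})+k(x_i)+\omega .$$

On the segment from $x_i$ to $x_i^*$, the function $k$ exceeds this maximum by at most $\rho$, because $\theta\cdot g^i$ is convex. The term $r$ is unchanged, and $o$ adds at most $\omega$. □

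For $\omega=0$, the first bound is of the kind given by the Shapley–Folkman lemma [1, 28]. For a banded objective with bounded terms, neither bound depends on $n$.

**Example 5.2** (Sharpness of Theorem 3.2) Take $K_i=[0,1]$, $f_i(x)=4\rho\,x(1-x)$ and $\omega=0$. With $n=m$ and the constraints $x_1=\dots=x_m=1/2$, the duality gap is $m\rho$. With $n=m+1$ and the $m$ constraints $x_1=\dots=x_{m+1}$, the critical depth is $(m+1)\rho$. Since $\rho_k\le\rho$, both inequalities of Theorem 3.2 are attained.

**Example 5.3** (The higher depths are needed) Let $K$ be the disc of radius $2$ in $\mathbb R^2$ and $f(x)=(|x|^2-1)^2$, with the constraint $x_1=0$. For $\theta\ne0$, every point can descend to the minimizer of $f+\theta x_1$. It first rotates onto the half-axis on which $\theta x_1\le0$. It then follows the unimodal function $(r^2-1)^2-|\theta|r$ along that half-axis. For $\theta=0$ the sublevel sets are also path connected. Thus $\rho_0=0$. The constrained problem is a double well with $c^*=1$.

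**Example 5.4** (Sharpness of Theorem 4.4) Let $n=m+1$ and $V(x)=\sum_iv(x_i)$, where $v(x)=x^2/2-\log\cosh(Rx)$ and $R\ge1$. We may take $L=R^2$. Each coordinate of $\pi_{s,y}$ is a mixture of two Gaussians, so

$$\alpha(s)=\frac1{1+s}+\frac{R^2}{(1+s)^2},\qquad\beta=R^2+O(\log(1+R)),\qquad\chi=R^2(1+R^2).$$

Impose $x_1=\dots=x_{m+1}$. The origin splits this line into two halves of equal mass. Since $e^{-v(x)}\ge\frac12e^{R^2/2}e^{-(x-R)^2/2}$, the density at the origin is at most $(2e^{-R^2/2})^{m+1}/\sqrt{2\pi}$. The best constant in the first inequality of Theorem 4.4 is therefore at least $(\frac12e^{R^2/2})^{m+1}$. As $R\to\infty$, its logarithm is asymptotic to $(m+1)\beta/2$, as is that of our bound.

**Example 5.5** (Strong interactions) Let $J$ be symmetric, with nonnegative entries and $\|J\|<1$, and let

$$V(x)=\tfrac12x^T(I-J)x-\sum_i\log\cosh(Rx_i).$$

For $R>1$ this is a double-well ferromagnet on an arbitrary weighted graph. The condition on $J$ only makes $V$ confining, and $R$ may be large. Assumption A1 holds with $L=R^2+2$.

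Put $G_s=((1+s)I-J)^{-1}$. Its entries are nonnegative and decrease with $s$. Expanding the hyperbolic cosines shows that $\pi_{s,y}$ is a mixture of the Gaussians $N(G_s(y+R\varsigma),G_s)$. The sign vector $\varsigma\in\{\pm1\}^n$ follows a ferromagnetic Ising model with coupling matrix $R^2G_s$ and field $RG_sy$. Hence

$$\Sigma(s,y)=G_s+R^2G_s\operatorname{Cov}(\varsigma)\,G_s .$$

We argue as in [5]. The entries of $\operatorname{Cov}(\varsigma)$ are nonnegative by the FKG inequality. Ding, Song and Sun [11] proved that, for any external field, they are at most their values at zero field. Those values increase with the couplings, by Griffiths' inequality. Thus $0\le\Sigma(s,y)\le\Sigma(0,0)$ entrywise, and $\alpha(s)\le\|\Sigma(0,0)\|$.

Theorem 4.4 and Proposition 4.5 therefore hold under any $m$ linear constraints. Their constants depend only on $m$, $R$ and the unconstrained susceptibility $\|\Sigma(0,0)\|$.

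## 6 Conclusions

We asked what a constrained annealing diffusion inherits from unconstrained problems. At low temperature, its critical depth is at most the sum of the first $m+1$ depths of the Lagrangians. At a fixed temperature, under A1 and A2, $m$ linear constraints multiply the exponent in the unconstrained isoperimetric bound by $m+1$, with no dependence on the dimension. Both factors are sharp. In both proofs they count the $m$ dimensions of the multiplier space, plus one for the motion of the process.

The results have limits. Theorem 4.4 needs a bounded Hessian, so it covers neither the barrier term nor the superquadratic potentials of [23]. The bounds are informative mainly when $m$ is small compared with $n$, so they do not account for the experiments in [26], where the two are comparable. We have also not considered time discretization.

## Appendix

We now prove Lemma 4.1, with $L=1$. By A2, all exponential moments of $\pi_{0,0}$ are finite, so $a$ and $\Sigma$ are jointly continuous on $[0,\infty)\times\mathbb R^n$. The Cramér–Rao and Brascamp–Lieb inequalities give

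$$\frac{I}{s+1}\preceq\Sigma(s,y)\preceq\frac I{s-1}\qquad(s>1). \tag{6.1}$$

Fix $(s,y)$ and solve

$$\frac{du}{dr}=a\big(s+r^2,\;y+ru\big),\qquad u(0)=z. \tag{6.2}$$

The right-hand side is globally Lipschitz in $u$, locally uniformly in $r$. Let $X\sim\pi_{s,y}$ be independent of the standard Gaussian $Z$. The conditional law of $X$ given $rX+Z=u$ is $\pi_{s+r^2,\,y+ru}$. The law of $rX+Z$ therefore solves the continuity equation of (6.2). By uniqueness, the solution $u(r)$ started at $Z$ has the law of $rX+Z$.

Write $\Sigma=\Sigma(s+r^2,y+ru)$. The derivatives of $u$ satisfy

$$(\partial_zu)'=r\Sigma\,\partial_zu,\qquad(\partial_yu)'=r\Sigma\,\partial_yu+\Sigma, \tag{6.3}$$

with initial values $I$ and $0$. For $v_r=u(r)/r$ these equations read

$$(\partial_zv_r)'=(r\Sigma-r^{-1}I)\,\partial_zv_r,\qquad(\partial_yv_r)'=(r\Sigma-r^{-1}I)\,\partial_yv_r+r^{-1}\Sigma .$$

By (6.1), the matrices $r\Sigma-r^{-1}I$ and $r^{-1}\Sigma$ are $O((1+s)r^{-3})$ for $r\ge2$. Both derivatives thus converge as $r\to\infty$, uniformly in $(z,y)$ and locally uniformly in $s$. The Gaussian mean of $v_r$ is $a(s,y)$ for every $r$, so $v_r$ itself converges locally uniformly. Let $S_s(z,y)$ be its limit. It has the stated regularity. Since $v_r$ has the law of $X+Z/r$, the limit has law $\pi_{s,y}$.

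It remains to bound the derivatives. Put

$$G(r)=\exp\Big\{\frac12\int_s^{s+r^2}\alpha(t)\,dt\Big\},\qquad\bar\alpha=\sup_{t\ge s}\alpha(t).$$

Treating $s\le2$ and $s\ge2$ separately and using (6.1), we get

$$\limsup_{r\to\infty}\frac{G(r)}r\le e^{\beta/2}\sqrt{3/\ell},\qquad\bar\alpha\le3\chi/\ell .$$

Gronwall's inequality in (6.3) gives

$$\|\partial_zu(r)\|\le G(r),\qquad\|\partial_yu(r)\|\le G(r)\int_0^\infty\frac{\alpha(s+t^2)}{G(t)}\,dt .$$

Split the last integral at $t_0=\bar\alpha^{-1/2}$. The part below $t_0$ is at most $\bar\alpha t_0=\sqrt{\bar\alpha}$. Above $t_0$ the integrand equals $-t^{-1}(1/G)'(t)$, so that part is at most $1/t_0=\sqrt{\bar\alpha}$. Dividing by $r$ and letting $r\to\infty$, we conclude that

$$\|\partial_zS_s\|\le e^{\beta/2}\sqrt{3/\ell}\le\sqrt3\,e^{\beta/2},\qquad\|\partial_yS_s\|\le\frac{6\sqrt\chi\,e^{\beta/2}}{\ell}=\frac M{2\ell}.\qquad\square$$
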